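# Monotone Hankel operators on bounded inputs: distortion requires large gain or long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies how far the Hankel characterization of linear time-and-space-invariant (LTSI) relaxation systems extends to nonlinear systems with bounded inputs. We consider time-invariant systems with incremental gain $L$ and continuously differentiable port responses, whose Hankel operator is monotone on past inputs of $L_1$ norm below $M$. Suppose that doubling a pulse of unit size and duration at a collocated port fails, by an amount $\delta$, to double the response one time unit later. It is shown that either $L\ge c\,\delta\log M$, or the discrepancy does not halve before time $\exp(M^c)$, where $c>0$ is absolute. LTSI relaxation systems with nonlinear readouts realize both alternatives. One family attains the logarithmic bound up to a constant factor. Another has constant gain and a distortion bounded away from zero, which halves by time $\exp(M^2\log M)$.

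## I. Introduction

The energy stored in a relaxation system can be computed from its past input. Willems [2] established this for linear time-invariant (LTI) systems, and Donchev, Shali and Sepulchre [1] extended it to LTSI systems such as the diffusion equation. Their paper closes by proposing an extension to nonlinear operators with fading memory. In this paper, we establish a quantitative limit on any such extension that retains monotonicity of the Hankel operator.

In the linear theory, the link between energy and memory is the Hankel operator, which sends past inputs to future outputs. An exponentially stable system is of relaxation type exactly when this operator is cyclically monotone; see [3], [4] for LTI systems and [1, Theorem 6] for LTSI systems. Since this condition makes sense for nonlinear operators, it was put forward in [3] as a route to nonlinear relaxation.

Other routes have been explored since. Van der Schaft [5] starts from reciprocal state-space models. Shali and Sepulchre [6] require ordered past inputs to produce future responses whose difference is completely monotone. Wu and Sepulchre [7] start from scale-space theory and prove an approximation theorem. We know of no earlier estimate of how much nonlinearity a monotone Hankel operator permits when inputs are bounded, as they are in the theory of fading memory [8].

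We assume only monotonicity, the weakest of the cyclic conditions, and only on a ball of radius $M$. We measure nonlinearity by the *distortion* $E(t)$: the response to a doubled unit pulse minus twice the response to the pulse. For a system of gain $L$ with continuously differentiable port responses, and a pulse of duration at most $t_1$ at a collocated port, we prove that
$$|E(t_1)-E(t_2)|\le CL\left(\frac1{\log M}+M^{-c}\log\frac{t_2}{t_1}\right),\qquad t_2\ge t_1 .$$
We then show that the first term is sharp and that the second cannot be removed. Thus, at fixed gain, forgetting a distortion of constant size takes a time exponential in a power of $M$.

Section II motivates the problem through diffusion, and Section III fixes the setting. Section IV studies the linearizations of a monotone Hankel operator. The bound is proved in Section V and the examples are constructed in Section VI. Section VII lists what remains open.

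## II. Diffusion and distortion

Consider the diffusion equation observed through a saturating sensor,
$$\partial_t z=\Delta z+u,\qquad y=\tanh z. \tag{1}$$
Without the saturation, this is the canonical relaxation system of [1]. With it, doubling a positive input less than doubles the output. This distortion fades as the heat spreads. One may hope to make the Hankel operator of (1) monotone by connecting a linear relaxation system in parallel, which leaves the distortion unchanged.

On bounded inputs, such a repair is sometimes possible. Consider
$$\dot z_1=-z_1+u,\qquad \dot z_2=-2z_2+u,\qquad y=z_1^2+M(z_1+z_2).$$
During free evolution, $z_1^2$ decays at the same rate as $z_2$. Suppose that two past inputs lead to the states $z$ and $z'$, and let $d=z-z'$. Pairing the difference of the future outputs with the difference of the past inputs gives
$$M(d_1^2+d_2^2)+(z_1+z_1')d_1d_2 .$$
This is nonnegative if both inputs have $L_1$ norm below $M$. The Hankel operator is therefore monotone on these inputs, at the price of a gain of order $M$. We ask how far that price can be reduced.

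## III. Notation and preliminaries

Inputs and outputs are real. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

### A. Memory functionals and Hankel operators

Let $\mathcal U=L_2(\mathbb R^s,\mathbb R^m)$. A past input is written in reversed time as $v(\tau)=u(-\tau)$. Let $\mathbb B_M$ be the open ball of radius $M$ in $L_1(\mathbb R_+,\mathcal U)$. The shift is $(S_tv)(\tau)=v(\tau-t)$, where $v$ is extended by zero.

A causal time-invariant system is described by its *memory functional* $\mathcal F:\mathbb B_M\to\mathcal U$, which maps the past input to the present output. We assume that $\mathcal F(0)=0$. Its Hankel operator is
$$(\mathcal Hv)(t)=\mathcal F(S_tv),\qquad t\ge0 .$$
A *port* is a unit vector $\phi\in\mathcal U$ along which the system is both driven and observed. For scalar $v$ with $\|v\|_1<M$, it defines
$$F(v)=\langle\mathcal F(v\phi),\phi\rangle,\qquad (Hv)(t)=F(S_tv).$$

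**Definition 1.** The system is *of class $(L,M)$* if $\mathcal F$ is $L$-Lipschitz, the functional $F$ is continuously Fréchet differentiable for every port, and
$$\int_0^\infty\langle(\mathcal Hv-\mathcal Hw)(t),(v-w)(t)\rangle\,dt\ge0\qquad\text{for all }v,w\in\mathbb B_M. \tag{2}$$

The scalar maps $F$ and $H$ inherit the Lipschitz bound and (2). For a linear system with impulse response $\mathcal G$, the gain $L$ is $\sup_t\|\mathcal G(t)\|$. In particular, the diffusion equation is of class $(1,M)$ for every $M$.

**Definition 2.** The *distortion* of a scalar input $v$ at a port is $E=H(2v)-2Hv$.

### B. Holomorphic functions

We use two classical facts.

*Carathéodory's inequality* [12]. If $g$ is holomorphic with $\operatorname{Re}g\ge0$ on the open disc of centre $a$ and radius $\rho$, then $|g^{(j)}(a)|\le2\,j!\,\rho^{-j}\operatorname{Re}g(a)$ for $j\ge1$.

*The two-constants theorem* [13]. Let $\Omega\subset\mathbb C$ be a bounded convex domain, let $I\subset\Omega$ be a nondegenerate compact segment, and let $0\in\Omega\setminus I$. There is $\gamma\in(0,1)$ such that every bounded holomorphic $g$ on $\Omega$ satisfies $|g(0)|\le(\sup_I|g|)^\gamma(\sup_\Omega|g|)^{1-\gamma}$.

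## IV. Linearization and monotonicity

In this section, we linearize a port along a free trajectory. We show that monotonicity forces the resulting time-varying kernel to be analytic, and to be nearly time-invariant once the input has been off for long enough.

Throughout, the system is of class $(1,M)$ and $v$ is scalar with $\|v\|_1<M$. The *kernel at $v$* is the function $k$ defined by
$$F'(S_av)w=\int_0^\infty k(a,r)w(r)\,dr,\qquad a\ge0 .$$
It satisfies $|k|\le1$, and $a\mapsto k(a,\cdot)$ is continuous into $L_\infty$.

Let $\mathscr T$ be the space of smooth complex functions with compact support in $(0,\infty)$, and let $D=d/d\tau$. The derivative of $H$ at $S_av$ defines the form
$$K_a(w,w')=\iint k(a+t,t+\tau)\,w(\tau)\overline{w'(t)}\,d\tau\,dt$$
on $\mathscr T$. By (2), its Hermitian part $P_a$ is nonnegative. We write
$$p_a(w)=P_a(w,w)^{1/2},\qquad p(w)=\sup_{a\ge0}p_a(w)\le\|w\|_1 .$$
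A change of variables gives $K_{a+b}(w,w')=K_a(S_{-b}w,S_bw')$ for small $b$. Hence $K_a(w,w')$ is smooth in $a$, and its derivatives $K_a^{(j)}$ satisfy
$$K_a^{(j+1)}(w,w')=K_a^{(j)}(Dw,w')-K_a^{(j)}(w,Dw'). \tag{3}$$
Applying this twice and taking real parts yields
$$\partial_a^2\,p_a(w)^2=2\operatorname{Re}P_a(D^2w,w)-2p_a(Dw)^2. \tag{4}$$

The first lemma is a time-varying counterpart of the classical analyticity of positive Hankel kernels [9]. Its proof uses nested cutoffs, as in [11], and analytic vectors, as in [10].

**Lemma 1.** *(i) For each $\ell\in(0,1]$ there is $B$, depending only on $\ell$, such that $p(D^nw)\le B^{n+1}n!\,\|w\|_1$ for all $n\ge0$ and all $w\in\mathscr T$ supported in $(\ell,\infty)$.*

*(ii) For $a>0$, $j\ge1$ and $w,w'\in\mathscr T$,*
$$|K_a^{(j)}(w,w')|\le4\,j!\,a^{-j}p_a(w)p_a(w'). \tag{5}$$

*Proof.* Define $(w,w')_a=\int_0^\pi\sin b\;P_{a+b}(w,w')\,db$, with seminorm $|w|_a\le\sqrt2\,p(w)$. Integrating (4) against the sine gives
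$$|w|_a^2+2\operatorname{Re}(D^2w,w)_a-2|Dw|_a^2=p_a(w)^2+p_{a+\pi}(w)^2\ge0. \tag{6}$$
In particular,
$$p_a(w)\le|w|_a+|D^2w|_a. \tag{7}$$

We first prove (i). For $|r|\le\ell$, let $Q_j(r)=|S_rD^jw|_a^2$. Then $Q_0\le2\|w\|_1^2$, and (6) gives
$$4Q_{j+1}\le Q_j''+Q_j .$$
Fix $n\ge1$ and let $I_j=\{|r|\le\ell(1-j/2n)\}$. Multiply the last inequality by a cutoff with values in $[0,1]$ that is supported in $I_j$, equals one on $I_{j+1}$, and has second derivative bounded by $C(n/\ell)^2$. Integration by parts gives
$$\int_{I_{j+1}}Q_{j+1}\le C(n/\ell)^2\int_{I_j}Q_j .$$
After $n$ steps, the integral of $Q_n$ over $J=[-\ell/2,\ell/2]$ is at most $(Cn/\ell)^{2n}\|w\|_1^2$. Since $|(Q_n^{1/2})'|\le Q_{n+1}^{1/2}$, we also have
$$|D^nw|_a\le\ell^{-1}\int_JQ_n^{1/2}+\int_JQ_{n+1}^{1/2}.$$
These bounds are uniform in $a$. Together with (7) and $n^n\le e^nn!$, they prove (i).

We now prove (ii). Let $X$ be the Hausdorff completion of $\mathscr T$ for the seminorms $p(D^n\,\cdot)$, $n\ge0$. The operator $D$ and the forms $P_a$ extend continuously to $X$. Convergence in $X$ makes $p_a(w)^2$ and the right side of (4) converge uniformly in $a$, so (4), (6) and (7) hold on $X$.

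Call $w\in X$ *$B$-analytic* if $\limsup_n(p(D^nw)/n!)^{1/n}\le B$. For such $w$, the series
$$w_\xi=\sum_{n\ge0}(\mathrm i\xi D)^nw/n!$$
converges in $X$ for real $|\xi|<1/B$, and $\partial_\xi w_\xi=\mathrm iDw_\xi$. By (6), the function $U(\xi)=|w_\xi|_a^2$ satisfies $U''\le U$. Therefore
$$U(\xi)\le U(0)\cosh\xi+U'(0)\sinh\xi\le e^{|\xi|}\big(|w|_a+|Dw|_a\big)^2 .$$
Applying this to $D^nw$ and $D^{n+2}w$, and using (7), we obtain
$$p(D^nw_\xi)\le\sqrt2\,e^{|\xi|/2}\sum_{l=0}^3p(D^{n+l}w).$$
Thus $w_\xi$ is $B$-analytic with the same $B$. Repeating the construction in steps of length $1/(2B)$ extends $w_\xi$ to all real $\xi$. By (i), this applies to every $w\in\mathscr T$.

For such $w$, let $V(a,\xi)=p_a(w_\xi)^2\ge0$. Equation (4) shows that $V_{aa}+V_{\xi\xi}=0$. Hence $V=\operatorname{Re}g(a+\mathrm i\xi)$ for a function $g$ holomorphic in the right half-plane. On the real axis, (3) gives
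$$V_a=\operatorname{Re}K_a^{(1)}(w,w),\qquad V_\xi=-\operatorname{Im}K_a^{(1)}(w,w),$$
so $g'(a)=K_a^{(1)}(w,w)$. Carathéodory's inequality now yields $|K_a^{(j)}(w,w)|\le2\,j!\,a^{-j}p_a(w)^2$, and polarization gives (5). ∎

**Lemma 2.** *The kernel $k$ is smooth on $(0,\infty)^2$. On each compact subset,*
$$|\partial_a^j\partial_r^lk|\le B^{j+l+1}(j+l)!\qquad(j,l\ge0),$$
*where $B\ge1$ depends only on the subset.*

*Proof.* Let $\chi$ be a smooth probability density supported near zero, and let $w=\chi(\cdot-r/2)$. Then $q_\chi(b,r)=K_b(w,w)$ is a mollification of $k(b+r/2,r)$, and
$$\partial_b^j\partial_r^lq_\chi=(-2)^{-l}\sum_{i=0}^l\binom liK_b^{(j)}(D^iw,D^{l-i}w).$$
For $j=0$, the symmetry of the sum allows us to replace $K_b$ by $P_b$. Lemma 1 therefore bounds this expression by $4\,j!\,l!\,b^{-j}B^{l+2}$, locally uniformly in $r>0$ and independently of $\chi$. Shrinking the support of $\chi$ proves the claim in the region $r<2a$.

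Now let $r_0\ge2a_0>0$ and put $b=a_0/2$. The integral kernel of $2P_b$ is
$$k(b+t,t+\tau)+k(b+\tau,t+\tau).$$
By Lemma 1(i) and the Cauchy–Schwarz inequality, its distributional derivatives satisfy bounds of the required form locally in $t,\tau>0$. Near $(t,\tau)=(b,r_0-b)$, the second summand is evaluated near $(r_0,r_0)$, where the claim is already known. The first summand therefore satisfies such bounds too, which proves the claim near $(a_0,r_0)$.

Finally, continuity in $a$ shows that the smooth version of $k$ represents $F'(S_av)$ for every $a>0$. ∎

Write $\partial=\partial_a+\partial_r$. This is the derivative of $k(t,t+\tau)$ with respect to the observation time $t$. For a linear relaxation system, $\partial_ak=0$ and all even derivatives $\partial^nk$ are nonnegative. The next lemma is an approximate version of both facts.

**Lemma 3.** *Let $n\ge2$ be even, let $r>0$, and let $b=a-r/2>0$. Then, at $(a,r)$,*
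$$|\partial^{n-1}\partial_ak|\le\frac2n\left(\partial^nk+\Big(\frac{10n}b\Big)^n\right). \tag{8}$$

*Proof.* Write $n=2q$ and fix a real $w\in\mathscr T$ with $\|w\|_1=1$. Set
$$N_l=p_b(D^lw),\qquad R=\max\{N_q^{1/q},\,10n/b\},\qquad x_l=N_l/R^l .$$
Then $x_0,x_q\le1$ and $q/(bR)\le1/20$.

We first bound $x_*=\max_{0\le l\le q}x_l$. By (4) and (5),
$$N_l^2\le N_{l-1}\big(N_{l+1}+4b^{-2}N_{l-1}\big).$$
The arithmetic–geometric mean inequality gives $2x_l\le x_{l-1}+x_{l+1}+x_*/q^2$ for $0<l<q$. Thus $x_l-x_*l(q-l)/(2q^2)$ is convex in $l$, and so is at most one. It follows that $x_*\le1+x_*/8$, hence $x_*\le2$.

Next, we use (3) to move $q$ derivatives from the second argument to the first:
$$K_b(w,D^nw)=\sum_{j=0}^q(-1)^j\binom qjK_b^{(j)}(D^{q-j}w,D^qw).$$
The term $j=0$ equals $N_q^2$, which is at least $R^n-(10n/b)^n$. By (5), the other terms have total size at most $8R^n\sum_{j\ge1}20^{-j}\le R^n/2$. Therefore
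$$R^n\le2\big(K_b(w,D^nw)+(10n/b)^n\big).$$
Moving $q-1$ derivatives in the same way gives
$$|K_b^{(1)}(w,D^{n-1}w)|\le\sum_{j=0}^{q-1}\binom{q-1}j\big|K_b^{(j+1)}(D^{q-1-j}w,D^qw)\big|\le\frac{8R^n}{bR}\sum_{j\ge0}\frac{j+1}{20^j}\le\frac{R^n}n .$$

Combine the last two estimates, and let $w\ge0$ concentrate at $r/2$. By Lemma 2 and integration by parts, $K_b(w,D^nw)\to\partial^nk(a,r)$ and $K_b^{(1)}(w,D^{n-1}w)\to-\partial^{n-1}\partial_ak(a,r)$. This proves (8). ∎

## V. Distortion and monotonicity

In this section, we bound the rate at which distortion can fade. The result requires neither a state-space realization nor spatial invariance.

**Theorem 1.** *Consider a port of a system of class $(L,M)$ with $M\ge3$. Let $0<t_1\le t_2$, and let $v$ be supported in $[0,t_1]$ with $\|v\|_1\le1$. Then the distortion of $v$ satisfies*
$$|E(t_1)-E(t_2)|\le CL\left(\frac1{\log M}+M^{-c}\log\frac{t_2}{t_1}\right). \tag{9}$$

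The error term in (8) is small only if the input ended long ago. We therefore replace $v$ by a much larger and older input that has almost the same effect. The bound $M$ determines how accurately this can be done. Put $\varepsilon_n=3^{-n}n!$.

**Lemma 4.** *There is an absolute constant $C_0>1$ with the following property. For each $n\ge2$ there is a real measure $\mu$ on $[100,101]$, of total variation at most $C_0^n$, such that*
$$\left|\int G(\tau)\,(\mu*f-f)(\tau)\,d\tau\right|\le\varepsilon_n\|f\|_1 \tag{10}$$
*for every integrable $f$ supported in $[0,1]$. Here $G(\tau)$ is either $\partial^nk(1,1+\tau)$ or $\partial^{n-1}\partial_ak(1,1+\tau)$, and $k$ is any kernel of Section IV.*

*Proof.* Take $B$ from Lemma 2 for the set $\{1\}\times[1,103]$. For $\tau\in[0,1]$, the function $g(b)=G(\tau+b)$ satisfies
$$|g^{(l)}|\le2^nB^{n+l+1}(n+l)!\le B(4B)^nn!\,(2B)^ll!\qquad\text{on }[0,101].$$
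It therefore extends holomorphically to the $1/(4B)$-neighbourhood $\Omega$ of $[0,101]$, where it is bounded by $2B(4B)^nn!$.

Apply the two-constants theorem with $I=[100,101]$, and put $\nu=(1-\gamma)/\gamma$. For every $\eta>0$ and every bounded holomorphic $g$ on $\Omega$,
$$|g(0)|\le\eta^{-\nu}\sup_I|g|+\eta\sup_\Omega|g| .$$
Apply the Hahn–Banach theorem to the subspace $\{(g|_I,g)\}$ of $C(I)\oplus H^\infty(\Omega)$, normed by the right side. It gives a measure $\mu$ on $I$, of total variation at most $\eta^{-\nu}$, such that
$$\Big|g(0)-\int g\,d\mu\Big|\le\eta\sup_\Omega|g|$$
for all such $g$. Our functions are real on the real axis, so we may replace $\mu$ by its real part. Take $\eta=(12B)^{-n}/(2B)$ and integrate against $f(\tau)$. ∎

*Proof of Theorem 1.* We normalize $L=1$. Since $|E|\le4$, we may assume that $M$ exceeds any fixed constant. Let $n\ge2$ be the largest even integer with $4C_0^n<M$. Then $n\ge c\log M$.

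By density, we may take $v\in\mathscr T$ supported in $(0,t_1)$. Choose $w\in\mathscr T$, supported in the same interval, with $w\ge|v|$ and $\|w\|_1\le2$. For $\alpha\in[1,2]$ and $\beta\in[0,1/n]$, define
$$v_{\alpha,\beta}=\alpha(v+\beta w),\qquad y_{\alpha,\beta}=Hv_{\alpha,\beta}.$$
Then $\|v_{\alpha,\beta}\|_1\le4$ and $|v_{\alpha,\beta}|\le2\alpha w$. Introduce the averages
$$\bar E=n\int_0^{1/n}(y_{2,\beta}-2y_{1,\beta})\,d\beta,\qquad Y=8\int_1^2\alpha^{-2}(y_{\alpha,1/n}-y_{\alpha,0})\,d\alpha .$$
The Lipschitz bound gives
$$|\bar E-E|\le8/n,\qquad|Y|\le12/n. \tag{11}$$

For inputs $f,f'$ in the ball, let $k_\theta$ be the kernel at $f+\theta(f'-f)$. Then
$$(Hf'-Hf)(t)=\int_0^1\!\!\int k_\theta(t,t+\tau)(f'-f)(\tau)\,d\tau\,d\theta. \tag{12}$$
By (12) with $f=0$ and Lemma 2, responses to compactly supported inputs are smooth for $t>0$. The uniform bounds of Lemma 2 also justify the differentiations under integral signs below.

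We claim that
$$|\bar E^{(n)}(t)|\le Y^{(n)}(t)+C\varepsilon_nt^{-n}\qquad(t\ge t_1). \tag{13}$$
The change of time scale $f\mapsto t^{-1}f(\cdot/t)$ preserves the $L_1$ norm, the gain and (2). It therefore suffices to prove (13) at $t=1$, with $v$ and $w$ supported in $(0,1)$.

Take $\mu$ from Lemma 4, and let $\tilde v=\mu*v_{\alpha,\beta}$ and $\tilde y=H\tilde v$. Our choice of $n$ gives $\|\tilde v\|_1<M$. Let $k$ be the kernel at $\tilde v$. We can write $\tilde v=S_{100}v'$ with $\|v'\|_1<M$, so $k(a,r)$ is the kernel at $v'$ evaluated at $(a+100,r)$. Since $(n/10)^n\le\varepsilon_n$, Lemma 3 gives
$$|\partial^{n-1}\partial_ak|\le\frac2n(\partial^nk+\varepsilon_n)\qquad\text{at }(1,1+\tau),\quad0\le\tau\le1. \tag{14}$$

The chain rule, with an integration by parts for the time derivative, gives
$$\alpha\,\partial_\alpha\tilde y=\int k\,\tilde v\,d\tau,\qquad\partial_t\tilde y=\int\partial_rk\;\tilde v\,d\tau,\qquad\partial_\beta\tilde y=\alpha\int k\,(\mu*w)\,d\tau,$$
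where the kernels are evaluated at $(t,t+\tau)$. The first two identities imply
$$\partial_t^n(\alpha\,\partial_\alpha\tilde y-\tilde y)=\int\partial^{n-1}\partial_ak\;\tilde v\,d\tau .$$
At $t=1$, we apply (10), then (14), and then (10) again:
$$
\begin{aligned}
|\partial_t^n(\alpha\,\partial_\alpha\tilde y-\tilde y)|
&\le\int|\partial^{n-1}\partial_ak|\,|v_{\alpha,\beta}|\,d\tau+4\varepsilon_n\\
&\le\frac{4\alpha}n\int\partial^nk\;w\,d\tau+C\varepsilon_n\\
&\le\frac4n\,\partial_t^n\partial_\beta\tilde y+C\varepsilon_n .
\end{aligned}
$$
Multiply by $2n\alpha^{-2}$ and integrate in $\alpha$ and $\beta$. Since $\alpha^{-2}(\alpha\,\partial_\alpha\tilde y-\tilde y)=\partial_\alpha(\tilde y/\alpha)$, we obtain (13) at $t=1$ with $\tilde y$ in place of $y_{\alpha,\beta}$ in both averages. By (12) and (10),
$$|\partial_t^n(\tilde y-y_{\alpha,\beta})(1)|\le4\varepsilon_n .$$
This proves (13).

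It remains to integrate (13). Let $\eta=Cn3^{-n}$, with $C$ as in (13), and set
$$W_\pm(t)=Y(t)\pm\bar E(t)-\eta\log t .$$
As $n$ is even, (13) says that $W_\pm^{(n)}\ge0$ on $[t_1,\infty)$. Moreover, $W_\pm(t)=o(t)$, so any monotone derivative of order at least one tends to zero. Descending induction gives $(-1)^jW_\pm^{(j)}\ge0$ for $j=n,\dots,1$. In particular, $W_\pm(t_2)\le W_\pm(t_1)$. Using (11), we conclude that
$$|E(t_1)-E(t_2)|\le\frac{40}n+Cn3^{-n}\log\frac{t_2}{t_1}.$$
Since $n\ge c\log M$, this is (9). ∎

**Corollary 1.** *There is an absolute constant $c_1>0$ such that, in the setting of Theorem 1 and with $\delta=|E(t_1)|$, at least one of the following holds:*

1. $L\ge c_1\delta\log M$;
2. *$|E(t)|>\delta/2$ whenever $t_1\le t\le t_1\exp(M^{c_1})$.*

*Proof.* Let $c$ be as in (9). If $|E(t_2)|\le\delta/2$ for some $t_2\in[t_1,t_1\exp(M^{c/2})]$, then (9) gives $\delta\le CL/\log M$. Choose $c_1\le\min\{c/2,1/C\}$. ∎

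**Example 1.** We return to the saturated diffusion (1), which has gain one. Take a positive port and let $v$ be the indicator of $[0,1]$. Since $\tanh2z<2\tanh z$ for $z>0$, we have $\delta=|E(1)|>0$. Also $E(t)\to0$, because the heat semigroup tends strongly to zero. Suppose that a linear time-invariant system of gain $L_0$, connected in parallel, makes the Hankel operator monotone on $\mathbb B_M$. The distortion is unchanged, so the second alternative fails for large $M$. Hence $L_0\ge c_1\delta\log M-1$, whatever the order or spatial range of the added system.

## VI. LTSI systems with nonlinear readouts

In this section, we show that the first alternative of Corollary 1 is sharp and that the second is necessary. One construction gives both results.

Let $M\ge8$, $\epsilon=1/\log M$ and $N\ge1$. For $1\le j\le N$ and $i<j$, put $\lambda_j=2^{j-N}$ and $\theta_{ij}=\lambda_i/\lambda_j$. Define $h:\mathbb R^N\to\mathbb R^N$ by
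$$h_j(z)=z_j|z_j|^\epsilon e^{-\sigma_j(z)},\qquad\sigma_j(z)=\frac1N\sum_{i<j}z_i^2|z_j|^{-2\theta_{ij}},$$
with $h_j(z)=0$ when $z_j=0$. The factor $e^{-\sigma_j}$ lets the slower modes turn down the nonlinear term of mode $j$. The exponents are chosen so that $\sigma_j$ is constant under the free evolution $z_i\mapsto e^{-\lambda_it}z_i$. Consequently, $h_j$ decays exactly at rate $(1+\epsilon)\lambda_j$.

With $\kappa(x)=e^{-\pi|x|^2}$ and convolution in space, consider the system with scalar input and output fields
$$
\begin{aligned}
\partial_tz_j&=-\lambda_jz_j+\kappa*u,\\
\partial_t\zeta_j&=-(1+\epsilon)\lambda_j\zeta_j+\kappa*u,\\
y&=\frac1N\sum_{j=1}^N\kappa*\Big(z_j+\zeta_j+\tfrac1{10}h_j(z)\Big).
\end{aligned}\tag{15}
$$
If the terms $h_j$ are deleted and the states are scaled by $N^{-1/2}$, this is an exponentially stable LTSI system that is internally of relaxation type in the sense of [1]. Only the readout has been changed.

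**Lemma 5.** *If $N=1$ or $N\ge M^2\log M$, then (15) is of class $(4,M)$.*

*Proof.* We first bound the Jacobian of $h$. For $z_j\ne0$, differentiation and the inequalities $\epsilon,\theta_{ij}\le1/2$ give
$$|\partial_{z_j}h_j|\le|z_j|^\epsilon\big(\tfrac32+\sigma_j\big)e^{-\sigma_j}\le\tfrac32|z_j|^\epsilon,$$
$$\sum_{i<j}|\partial_{z_i}h_j|^2\le\frac4N|z_j|^{2\epsilon}\max\{1,z_j^2\}\,\sigma_je^{-2\sigma_j}\le\frac4{eN}|z_j|^{2\epsilon}\max\{1,z_j^2\}\,e^{-\sigma_j}.$$
Both bounds tend to zero uniformly as $z_j\to0$. Since $|h_j|\le|z_j|^{1+\epsilon}$, the map $h$ is continuously differentiable.

On the cube $[-M,M]^N$ we have $|z_j|^\epsilon\le e$, so the diagonal part of the Jacobian has norm at most $5$. The off-diagonal part is absent if $N=1$. Otherwise, we estimate its squared Frobenius norm. The rows with $|z_j|\le1$ contribute at most $4/e$ in total. For the other rows, let $\rho_j=N^{-1}\sum_{i\le j}z_i^2$. Since $|z_j|^{-2\theta_{ij}}\ge1-2\theta_{ij}\log M$ and $\sum_{i<j}\theta_{ij}\le1$,
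$$\sigma_j\ge\rho_{j-1}-\frac{2M^2\log M}N\ge\rho_j-3 .$$
These rows therefore contribute at most
$$4e^4\sum_j(\rho_j-\rho_{j-1})e^{-\rho_j}\le4e^4\int_0^\infty e^{-\rho}\,d\rho=4e^4 .$$
As $4/e+4e^4<15^2$, the map $h$ is $20$-Lipschitz on the cube in the Euclidean norm.

Next, for scalar $v$ with $\|v\|_1<M$, let
$$z_j=\int e^{-\lambda_j\tau}v\,d\tau,\qquad\zeta_j=\int e^{-(1+\epsilon)\lambda_j\tau}v\,d\tau,\qquad f(v)=\frac1N\sum_j\Big(z_j+\zeta_j+\tfrac1{10}h_j(z)\Big).$$
The vector $z$ lies in the cube. Let $\Delta$ denote the difference between the values for two such inputs. Since $|\Delta z|,|\Delta\zeta|\le\sqrt N\|\Delta v\|_1$, the functional $f$ is $4$-Lipschitz. Because $h_j$ decays at the same rate as $\zeta_j$, the pairing (2) for $f$ equals
$$\frac1N\Big(|\Delta z|^2+|\Delta\zeta|^2+\tfrac1{10}\Delta h\cdot\Delta\zeta\Big)\ge\frac1N\big(|\Delta z|-|\Delta\zeta|\big)^2\ge0 .$$

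Finally, (15) convolves the input with $\kappa$, applies $f$ at each point, and convolves with $\kappa$ again. Since $\|\kappa\|_2\le1$, an input in $\mathbb B_M$ produces at each point a scalar input of norm below $M$. Convolution with $\kappa$ is a self-adjoint contraction on $\mathcal U$. Integrating the last inequality in space therefore gives (2), and Minkowski's inequality gives gain at most $4$. At a port $\phi$ we have
$$F(v)=\int\psi(x)f(\psi(x)v)\,dx,\qquad\psi=\kappa*\phi .$$
Here $|\psi|\le1$ and $\|\psi\|_2\le1$, so $F$ is continuously differentiable by dominated convergence. ∎

For the next theorem, take the port $\phi=\kappa/\|\kappa\|_2$ and let $v$ be the indicator of $[0,1]$.

**Theorem 2.** *For each spatial dimension $s$ there is $c_s>0$ such that the following hold for all sufficiently large $M$.*

1. *With $N=1$, the system (15) is of class $(4,M)$ and*
$$|E(1)|\ge c_s/\log M,\qquad|E(2)|\le|E(1)|/2 .$$
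2. *With $N=\lceil M^2\log M\rceil$, the system (15) is of class $(4,M)$ and*
$$|E(1)|\ge c_s,\qquad|E(t)|\le|E(1)|/2\quad\text{for }t\ge\exp(M^2\log M).$$

*Proof.* Membership in the class is Lemma 5. Here $0<\psi\le1$. Put $\bar z_j=\int_0^1e^{-\lambda_j\tau}d\tau\in[e^{-\lambda_j},1]$. The linear terms cancel in the distortion, leaving
$$E(t)=\frac1{10N}\sum_je^{-(1+\epsilon)\lambda_jt}\int\psi\,\big(h_j(2\psi\bar z)-2h_j(\psi\bar z)\big)\,dx. \tag{16}$$
For $N=1$, this is
$$E(t)=\tfrac15(2^\epsilon-1)\,\bar z_1^{1+\epsilon}\,e^{-(1+\epsilon)t}\int\psi^{2+\epsilon}\,dx .$$
The first statement follows from $2^\epsilon-1\ge\epsilon\log2$ and $\psi^{2+\epsilon}\ge\psi^3$.

For the second statement, fix $\alpha\in(0,2]$. Since $\lambda_i\le\theta_{ij}$, each summand of $N\sigma_j(\alpha\bar z)$ equals $\alpha^2+O_\alpha(\theta_{ij})$. Hence
$$\sigma_j(\alpha\bar z)=\alpha^2j/N+O_\alpha(1/N)$$
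uniformly in $j$. Using $\sum_j\lambda_j\le2$ and $\epsilon\to0$, we obtain, as $M\to\infty$,
$$\frac1N\sum_je^{-(1+\epsilon)\lambda_j}h_j(\alpha\bar z)\longrightarrow\alpha\int_0^1e^{-\alpha^2\xi}\,d\xi .$$
Moreover, $|h_j(\alpha\bar z)|\le2\alpha$. Dominated convergence in (16) gives
$$E(1)\longrightarrow\frac15\int\psi^2\int_0^1\big(e^{-4\psi^2\xi}-e^{-\psi^2\xi}\big)\,d\xi\,dx<0 .$$
The same bound on $h_j$ gives $|E(t)|\le\exp(-2^{1-N}t)$. This completes the proof, because $2^{-N}\exp(M^2\log M)\to\infty$. ∎

**Remark 1.** The first family shows that the term $1/\log M$ in (9) has the correct order. The second shows that exponential stability alone gives no bound on the distortion that tends to zero as $M\to\infty$. It also shows that (9) fails for every exponent $c>2$.

**Remark 2.** Theorem 1 applies in particular to cyclically monotone Hankel operators. The systems (15) are monotone but not cyclically monotone, since the coupling from $z$ to $\zeta$ has no symmetric counterpart. Our sharpness claims concern monotonicity only.

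## VII. Conclusion

We showed that monotonicity of the Hankel operator on bounded inputs limits how quickly a continuously differentiable port response can forget its distortion. A given distortion requires either a gain logarithmic in the input bound or a memory exponentially long in a power of that bound. Both possibilities are realized by LTSI relaxation systems with nonlinear readouts.

Several questions remain. The best exponent in (9) lies in $(0,2]$, and we have not determined it. We have also not treated distortion measured at a port other than the driven one. Finally, our results neither prove nor disprove the approximation conjecture at the end of [1], which is stated in terms of completely monotone memory. They quantify the cost of also requiring a monotone Hankel operator.
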